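# Limits of component-wise tubes in robust tracking MPC

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how small the tube of a robust tracking MPC can be made when it is computed from component-wise continuity bounds, as proposed by Polver, Limon, Previdi and Ferramosca. The bounds may be written in any number $m$ of real coordinates. For linear coordinates and Lipschitz constants, the best tube is determined exactly for every prestabilized system that satisfies a mean-value condition. If such a system has $n$ states and contracts at rate $r$ in some norm, the worst-case growth factor of this tube is $r$ times the 1-summing constant of the norm, which lies between $\sqrt n$ and $n$.

For every $r\in(1/n,1)$, we then build a smooth plant that contracts at rate $r$ in the maximum norm. On this plant, no policy of the form $\kappa(y_s,x)+v$ and no continuous coordinates bring the growth factor below $nr$, provided that $m=n$ or that the moduli of continuity are concave. The prediction horizon is then at most logarithmic in the inverse perturbation bound. Redundant coordinates and non-concave moduli, used together, remove this obstruction for all maximum-norm contractions. For $r\ge1/2$, the worst-case number of Lipschitz coordinates needed for a bounded tightening is $n/(1-r)$, up to a logarithmic factor.

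## 1 Introduction

Robust Model Predictive Control (MPC) often enforces constraints by tightening them with a tube that is computed offline [2]. For nonlinear systems, tubes can be obtained from a Lipschitz constant [3] or from an incremental Lyapunov function [4]. A third option bounds each component of the state function by a sum of terms, one for each component of its argument. Hölder bounds of this kind are used in [5].

The robust MPC for tracking of Polver, Limon, Previdi and Ferramosca [1] assumes such bounds with general moduli of continuity. Its stability theorem accepts any tube with certain inclusion properties, and its design procedure computes one by iterating a nonnegative matrix of Lipschitz constants. The growth of the tube limits both the horizon and the set of feasible setpoints. In the case study of [1], one of the propagated half-widths doubles in four steps.

That boxes can grow along a contracting system is the classical wrapping effect [6]; see [7] for a recent analysis. The usual remedies are changes of coordinates [8] and redundant coordinates [9, 10]. Polyhedral norms capture the stability of linear difference inclusions without conservatism [11], so one may expect enough coordinates to repair the component-wise tube too.

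The closest results concern square linear transformations. Haimovich and Seron [12] show that a stable component-wise bound for a continuous-time switching system implies a common quadratic Lyapunov function, and they seek the transformation by nonconvex optimization. Epperlein and Wirth [13] use Auerbach bases to bound all entries of a transformed set of complex matrices by its joint spectral radius, which limits the loss to a factor $n$. To our knowledge, the best component-wise tube over redundant or nonlinear coordinates has not been determined.

We give three results.

- Theorem 1 identifies the best tube for linear coordinates and Lipschitz constants, under a mean-value condition.
- Theorem 2 exhibits a plant on which a loss of $n$ per step survives all continuous coordinates, if these are not redundant or the moduli are concave. This covers Lipschitz and Hölder bounds.
- Theorem 3 shows that the loss can be removed for maximum-norm contractions when both restrictions are dropped, and bounds the number of coordinates required from both sides.

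The proof of Theorem 2 uses the classical link between Lipschitz approximation and concave majorants [14, Ch. 6]. Its averaging step is suggested by the theorem of Farmer and Johnson [15] that Lipschitz test functions do not lower the summing norm of a linear operator.

Section 2 defines the tubes, Section 3 states the results, Section 4 solves an example in closed form, and Section 5 concludes. The proofs are collected in the appendices.

### Notation

The maximum norm is $\|\cdot\|$, its unit ball is $\mathcal B=[-1,1]^n$, and $e_1,\dots,e_n$ are the unit vectors. Absolute values and inequalities of vectors and matrices are entry-wise. Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$. The segment from $-z$ to $z$ is $[-z,z]$, and $\operatorname{sp}(L)$ is the spectral radius of $L$. A *modulus* is a continuous nondecreasing function $\sigma:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\sigma(0)=0$.

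## 2 Problem formulation

Consider the system
$$x^+=f(x,u,w),\qquad x\in\mathcal X\subseteq\mathbb R^n,\quad u\in\mathcal U,\quad w\in\mathcal W. \tag{1}$$
The MPC of [1] optimizes an artificial setpoint $y_s$ and a sequence of auxiliary inputs $v$, which act through a prestabilizing policy. We consider policies
$$u=\kappa(y_s,x)+v, \tag{2}$$
where $\kappa$ is arbitrary unless stated otherwise. They include the policies designed in [1, App. B.1]. Each pair $(y_s,v)$ defines a nominal map
$$G(x)=f(x,\kappa(y_s,x)+v,0)\quad\text{on}\quad\mathcal X_G=\{x\in\mathcal X:\kappa(y_s,x)+v\in\mathcal U\}.$$
The family of these maps is denoted $\mathcal G$.

The one-step effect of the perturbation is bounded by a box, which we take to be $\delta\mathcal B\subseteq\mathcal X\oplus(-\mathcal X)$, with $0<\delta\le1$. In [1, Assumptions 5 and 6], a set $\mathcal F(j)$ contains the gap after $j$ steps between two nominal trajectories whose initial gap lies in this box. The tightening sets satisfy $\mathcal R(0)=\{0\}$ and $\mathcal R(j+1)\supseteq\mathcal R(j)\oplus\mathcal F(j)$, so that
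$$\mathcal R(N)\supseteq\mathcal F(0)\oplus\dots\oplus\mathcal F(N-1). \tag{3}$$
With horizon $N$, the artificial steady state must belong to $\mathcal X\ominus\mathcal R(N)$. If this set is empty, the MPC is infeasible at every state.

**Definition 1 (Component-wise description).** A *description* of $\mathcal G$ consists of $m\ge n$ continuous coordinates $\varphi_a:\mathbb R^n\to\mathbb R$, moduli $\sigma_{ia}$ and a vector $c(0)$. With
$$d_a(x,x')=|\varphi_a(x)-\varphi_a(x')|,\qquad\Gamma_i(c)=\sum_{a=1}^m\sigma_{ia}(c_a),$$
they must satisfy
$$d(G(x),G(x'))\le\Gamma(d(x,x'))\qquad\forall G\in\mathcal G,\ \forall x,x'\in\mathcal X_G, \tag{4}$$
and $d(x,x')\le c(0)$ whenever $x,x'\in\mathcal X$ and $\|x-x'\|\le\delta$. The *tube* of the description is
$$c(j+1)=\Gamma(c(j)),\qquad\mathcal F(j)=\{x'-x:\ d(x,x')\le c(j)\}. \tag{5}$$
The description is *linear* if $\varphi(x)=Hx$ with $\operatorname{rank}H=n$, and $\Gamma(c)=Lc$ with $L\ge0$.

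For $\varphi(x)=x$, inequality (4) is the state part of [1, Assumption 1], written for the prestabilized system. The procedure of [1, App. B.2–B.3] produces a linear description with $H=I_n$.

**Remark 1.** The lower bounds below concern the construction (4)–(5), in which real scalar coordinates enter through a sum. They do not concern other tubes that [1, Theorem 1] accepts, such as balls of a contracting norm.

## 3 Limits of the tube design

### 3.1 Linear coordinates and Lipschitz constants

Let $\mathcal A$ be the closure of the set of Jacobians $DG(x)$, taken over all $G\in\mathcal G$ and all interior points of $\mathcal X_G$ at which $G$ is differentiable.

**Assumption 1 (Mean-value condition).** The set $\mathcal A$ is nonempty and bounded, and $G(x)-G(x')\in\operatorname{conv}(\mathcal A)(x-x')$ for all $G\in\mathcal G$ and $x,x'\in\mathcal X_G$.

This holds when $f(\cdot,\cdot,0)$ is continuously differentiable, $\mathcal X$ and $\mathcal U$ are compact and convex with nonempty interior, and the maps $\kappa(y_s,\cdot)$ are affine with finitely many gains.

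For a compact convex set $\mathcal K=-\mathcal K$, define
$$\Phi(\mathcal K)=\operatorname{cl}\Big\{\sum_{l=1}^qA_lz_l:\ q\ge1,\ A_l\in\mathcal A,\ \bigoplus_{l=1}^q[-z_l,z_l]\subseteq\mathcal K\Big\}. \tag{6}$$
A true gap between trajectories is multiplied by one matrix at a time. In (6), it is first split into the generators of a zonotope contained in $\mathcal K$, and each generator receives its own matrix.

The set $\Phi(\mathcal K)$ is again compact, convex and symmetric, and $\Phi$ is monotone and positively homogeneous. Hence the radii of the sets $\Phi^j(\mathcal B)$ are submultiplicative, and the limit
$$\lambda^*=\lim_{j\to\infty}\ \max\{\|z\|:z\in\Phi^j(\mathcal B)\}^{1/j}$$
exists.

**Theorem 1 (The best linear description).** *Let Assumption 1 hold.*

1. *Every linear description satisfies $\mathcal F(j)\supseteq\delta\Phi^j(\mathcal B)$ for all $j$, and $\operatorname{sp}(L)\ge\lambda^*$.*
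2. *For all $\varepsilon>0$ and $J\ge0$, some linear description satisfies $\mathcal F(j)\subseteq\delta\Phi^j(\mathcal B)\oplus\varepsilon\mathcal B$ for $j\le J$, and $\operatorname{sp}(L)\le\lambda^*+\varepsilon$.*

*The first statement also holds without Assumption 1, if $\mathcal A$ is replaced in (6) by any nonempty bounded subset.*

*Proof.* See Appendix A.1. ∎

The 1-summing constant of a norm $\|\cdot\|_{\mathcal K}$ with unit ball $\mathcal K$ is
$$\pi_1(\mathcal K)=\sup\Big\{\sum_l\|z_l\|_{\mathcal K}:\ \bigoplus_l[-z_l,z_l]\subseteq\mathcal K\Big\}.$$
It is known that $\sqrt n\le\pi_1(\mathcal K)\le n$, that $\pi_1(\mathcal B)=n$, and that the Euclidean value is asymptotic to $\sqrt{\pi n/2}$ [16, 17].

**Corollary 1 (Worst-case loss for each norm).** *If Assumption 1 holds and all matrices in $\mathcal A$ have induced $\mathcal K$-norm at most $r>0$, then $\lambda^*\le r\pi_1(\mathcal K)$.*

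*Equality holds, with $\kappa=0$, for the bilinear plant $x^+=ux+w$, where $\mathcal X=\mathcal B$ and $\mathcal U$ is the set of all such matrices. For this plant, every $\kappa$ that is continuous in $x$ and every linear description give $\operatorname{sp}(L)\ge r\pi_1(\mathcal K)$.*

*Proof.* See Appendix A.2. ∎

### 3.2 Continuous coordinates

Nonlinear coordinates need not have derivatives, so they call for a different plant and a different argument. Fix $n\ge2$ and $r\in(0,1)$, and choose:

- a smooth nondecreasing function $\chi_0$ equal to $-1$ on $[0,0.36]$ and to $1$ on $[0.45,\infty)$;
- a smooth curve $g:[-1,1]\to\operatorname{conv}\{e_1,\dots,e_n\}$ that visits every $e_k$.

Let $\chi:\mathbb R^2\to[-1,1]$ be $\chi_0$ applied to the Euclidean distance from $\mathbb Z^2$. This function is smooth. The input consists of $2n+1$ unconstrained blocks $u_l\in\mathbb R^2$, and we write
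$$(\xi,\zeta,\vartheta)=(\chi(u_1),\dots,\chi(u_{2n+1}))\in\mathcal B\times\mathcal B\times[-1,1].$$
The plant is
$$x^+=r\,\xi\,g(\vartheta)^\top x+2\zeta+w,\qquad\mathcal X=\mathcal B,\quad\mathcal W=\delta\mathcal B. \tag{7}$$

With $\kappa=0$, every nominal map contracts at rate $r$ in the maximum norm. The sets $r^j\delta\mathcal B$ therefore form a valid tube, and the tightening is at most $\delta/(1-r)$ for every horizon. The description $\varphi(x)=x$, $\sigma_{ia}(s)=rs$ gives instead $(nr)^j\delta\mathcal B$.

For a description of (7), let $t(j)$ be the largest $t\in[0,2]$ such that *every* pair $x,x'\in\mathcal B$ with $\|x-x'\|\le t$ satisfies $d(x,x')\le c(j)$. Then $\mathcal F(j)\supseteq t(j)\mathcal B$. Lower bounds on $t(j)$ also apply to the state-dependent sections $\{x':d(x,x')\le c(j)\}$.

**Theorem 2 (The factor $n$ persists in continuous coordinates).** *Let $1<\lambda<nr$. Consider the plant (7), any policy (2) and any description.*

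1. *If $m=n$, then $t(j)\ge\min\{(nr)^j\delta,\,2\}$ for all $j\ge0$.*
2. *If all the moduli are concave, then for every $m$ and all $j\ge1$,*
$$t(j)\ge\frac r5\min\Big\{\lambda^{j-1}\delta,\ 2\Big(r-\frac\lambda n\Big)\Big(1-\frac1\lambda\Big)\Big\}.$$

*In both cases, the MPC built on this tube is infeasible for every horizon*
$$N>\frac{\log(1/\delta)}{\log\lambda}+C,$$
*where $C$ depends only on $n$, $r$ and $\lambda$.*

*Proof.* See Appendix A.4. ∎

The bounds are uniform over the design. The policy, the coordinates and the moduli may all depend on $\delta$ and $N$.

**Remark 2.** The framework of [1] also admits policies that are not additive in $v$. Theorem 2 makes no claim about them.

### 3.3 Redundant coordinates with non-concave moduli

By Theorem 2, neither redundancy nor non-concavity improves the growth factor on its own. The next theorem shows that their combination does. In this sense the general moduli allowed in [1] are more powerful than Lipschitz or Hölder bounds, even for smooth plants.

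**Theorem 3 (Number of coordinates needed to approach the contraction rate).** *Let $n\ge2$ and $1/2\le r<\rho<1$.*

1. *Consider the plant (7), any policy (2) and any description whose coordinates are Lipschitz on $\mathcal B$. If $\mathcal F(j)\subseteq C\rho^j\mathcal B$ for some $C$ and all $j$, then*
$$m\ge\frac{\rho\,(n-1)}{\rho-r}.$$
*If the sets $\mathcal R(N)$ are bounded uniformly in $N$, then $m\ge(n-1)/(1-r)$.*

2. *Let $\mathcal G$ be any family with $\|G(x)-G(x')\|\le r\|x-x'\|$ on each $\mathcal X_G$. There is a description with linear coordinates such that $\mathcal F(j)\subseteq\rho^j\delta\mathcal B$ for all $j$, and*
$$m\le C_0\,n\left(\frac1{\rho-r}+\frac1{1-\rho}\log\frac n{\rho-r}\right),$$
*where $C_0$ is an absolute constant.*

*Proof.* See Appendix A.5 for the first statement and Appendix B for the second. ∎

**Remark 3.** For fixed $n$ and $r$, the two bounds agree up to an absolute factor as $\rho\downarrow r$. For $\rho=(1+r)/2$, they show that a bounded tightening requires $n/(1-r)$ Lipschitz coordinates in the worst case, up to a factor of order $\log(n/(1-r))$. We do not know whether this logarithm is necessary.

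## 4 Case study

The obstruction of Theorem 1 already appears in a planar system with one input. Let
$$x^+=r\begin{bmatrix}\cos u&-\sin u\\ \sin u&\cos u\end{bmatrix}x+w,\qquad|u|\le\alpha, \tag{8}$$
with $0<r<1$, $0<\alpha\le\pi/2$, $\mathcal X=\mathcal B$ and $\mathcal W=\delta\mathcal B$. This is the sampled transverse angular velocity of a damped axisymmetric body whose spin rate is manipulated. Let $\mathcal D$ be the Euclidean unit disc.

**Proposition 1 (Best growth factor of a damped rotation).** *For (8) with $\kappa=0$,*
$$\lambda^*=r(\alpha+\cos\alpha).$$
*For every $\kappa$ that is continuous in $x$, every linear description satisfies $\mathcal F(j)\supseteq\delta\,r^j(\alpha+\cos\alpha)^j\mathcal D$.*

*Proof.* See Appendix A.6. ∎

In the original coordinates, with $\kappa=0$, the least matrix $L$ has diagonal entries $r$ and off-diagonal entries $r\sin\alpha$. Its spectral radius is $r(1+\sin\alpha)$. For $r=0.95$, $\alpha=0.5$ and $\delta=10^{-3}$, inclusion (3) gives the following comparison.

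| Tube | Growth factor | Limit on the horizon from (3) |
|---|---|---|
| Original coordinates, $\kappa=0$ | $1.405$ | $N\le17$ |
| Any linear description, any continuous $\kappa$ | at least $1.308$ | $N\le21$ |
| Discs $\sqrt2\,\delta r^j\mathcal D$, $\kappa=0$ | $0.95$ | none; the tightening stays below $0.029$ |

Faster sampling does not help. With sampling time $T$, $r=e^{-aT}$ and $\alpha=\Omega T$, both component-wise factors equal $1+(\Omega-a)T+O(T^2)$. For small $T$, every linear description therefore diverges once the maximal rotation rate $\Omega$ exceeds the damping $a$.

## 5 Conclusion

The best component-wise tube with linear coordinates and Lipschitz constants has been characterized under a mean-value condition. In the worst case it loses a factor between $\sqrt n$ and $n$ at every prediction step. On a smooth contracting plant with policies of the form $\kappa(y_s,x)+v$, the factor $n$ survives all continuous coordinates, unless redundancy is combined with non-concave moduli. That combination approaches the true rate of any maximum-norm contraction with a nearly optimal number of Lipschitz coordinates. When a contracting norm is known, these results favor using its balls directly as the tube of the controller of [1].

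## A Proofs

### A.1 Proof of Theorem 1

**First statement.** Differentiating (4) and taking limits gives $|HAz|\le L|Hz|$ for all $A\in\mathcal A$ and $z\in\mathbb R^n$. We also have
$$\bigoplus_l[-z_l,z_l]\subseteq\{z:|Hz|\le c\}\iff\sum_l|Hz_l|\le c. \tag{9}$$
If the zonotope lies in $\mathcal F(j)=\{z:|Hz|\le c(j)\}$, it follows that
$$\Big|H\sum_lA_lz_l\Big|\le L\sum_l|Hz_l|\le Lc(j)=c(j+1).$$
Thus $\Phi(\mathcal F(j))\subseteq\mathcal F(j+1)$. Since $\mathcal F(0)\supseteq\delta\mathcal B$, the inclusion follows by induction. As $H$ has rank $n$, the radius of $\mathcal F(j)$ is $O(\|L^j\|)$, and Gelfand's formula gives $\lambda^*\le\operatorname{sp}(L)$. The mean-value condition has not been used.

**Second statement.** The proof has three steps.

*Step 1: one transition.* Let $\mathcal P=\{z:|Hz|\le b\}$ and $\mathcal P'=\{z:|H'z|\le b'\}$ be polytopes with $b>0$ and $\Phi(\mathcal P)\subseteq\mathcal P'$. We claim that there is $L\ge0$ with
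$$|H'Az|\le L|Hz|\quad\forall A\in\mathcal A,\ \forall z,\qquad Lb\le b'. \tag{10}$$
Let $h^\top$ be row $i$ of $H'$. For $c\ge0$, define
$$V(c)=\sup\Big\{\sum_l\max_{A\in\mathcal A}|h^\top Az_l|:\ \sum_l|Hz_l|\le c\Big\}.$$
This function is nonnegative, positively homogeneous and superadditive, hence concave. It is finite because $H$ has rank $n$. By (9), and since the sign of each $z_l$ is free, $V(b)\le b'_i$.

As $b>0$, the function $V$ has a supergradient $\ell$ at $b$. Evaluating the supergradient inequality at $0$ and $2b$ gives $\ell^\top b=V(b)$. Hence $0\le V(c)\le\ell^\top c$ for all $c\ge0$. It follows that $\ell\ge0$ and
$$|h^\top Az|\le V(|Hz|)\le\ell^\top|Hz|.$$
We take $\ell^\top$ as row $i$ of $L$.

*Step 2: continuity from above.* Let $\mathcal K$ be compact, convex and symmetric, and let $\Pi$ be a linear projection onto its span. Choose $C$ with $\Pi\mathcal B\subseteq C\mathcal K$ and $(I-\Pi)\mathcal B\subseteq C\mathcal B$. Writing each generator in (6) as $\Pi z_l+(I-\Pi)z_l$ gives, for $\eta>0$,
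$$\Phi(\mathcal K\oplus\eta\mathcal B)\subseteq(1+C\eta)\Phi(\mathcal K)\oplus C\eta\,\Phi(\mathcal B)\subseteq\Phi(\mathcal K)\oplus C'\eta\mathcal B,$$
where $C'$ does not depend on $\eta$.

*Step 3: assembly.* Put $\mathcal K_j=\delta\Phi^j(\mathcal B)$ and $\gamma=\lambda^*+\varepsilon$. Choose $M>J$ with $\mathcal K_M\subseteq\frac12\gamma^M\delta\mathcal B$, and set $\eta_M=\gamma^M\delta$. By Step 2, we can choose $\eta_{M-1},\dots,\eta_0\in(0,\varepsilon]$, in this order, so that
$$\Phi(\mathcal K_j\oplus\eta_j\mathcal B)\subseteq\mathcal K_{j+1}\oplus\tfrac12\eta_{j+1}\mathcal B.$$
Let $\mathcal P_0=\delta\mathcal B$ and $\mathcal P_M=\gamma^M\mathcal P_0$. For $0<j<M$, choose a symmetric polytope $\mathcal P_j$ between $\mathcal K_j\oplus\frac12\eta_j\mathcal B$ and $\mathcal K_j\oplus\eta_j\mathcal B$. Then $\Phi(\mathcal P_j)\subseteq\mathcal P_{j+1}$ for $j<M$.

Write $\mathcal P_j=\{z:|H_jz|\le b_j\}$ with $b_j>0$ and $H_0=H_M=I_n$, so that $b_M=\gamma^Mb_0$. Let $L_j$ be given by (10). Stack $H_0,\dots,H_{M-1}$ into $H$. Let $L$ have the block $L_j$ in position $(j+1\bmod M,\ j)$ and zeros elsewhere, and let $c(0)=\delta|H|\mathbf 1$.

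By (10) and Assumption 1, this is a linear description. The positive vector $\bar b=(\gamma^{-j}b_j)_{j<M}$ satisfies $L\bar b\le\gamma\bar b$, so $\operatorname{sp}(L)\le\gamma$. Block $0$ of $c(0)$ is $b_0$, so block $j$ of $c(j)$ is at most $b_j$ for $j<M$. Hence $\mathcal F(j)\subseteq\mathcal P_j\subseteq\mathcal K_j\oplus\varepsilon\mathcal B$. ∎

### A.2 Proof of Corollary 1

The triangle inequality gives $\Phi(\mathcal K)\subseteq r\pi_1(\mathcal K)\mathcal K$, and hence the upper bound.

For the bilinear plant with $\kappa=0$, Assumption 1 holds with $\mathcal A=\mathcal U$. Given $\xi\in\mathcal K$ and generators $z_l$, choose $h_l$ of dual norm one with $h_l^\top z_l=\|z_l\|_{\mathcal K}$. Then $A_l=r\xi h_l^\top\in\mathcal U$ and $\sum_lA_lz_l=r\xi\sum_l\|z_l\|_{\mathcal K}$. Therefore $\Phi(\mathcal K)=r\pi_1(\mathcal K)\mathcal K$.

Now let $\kappa$ be continuous in $x$. For $u\in\operatorname{int}\mathcal U$, take $v=u-\kappa(y_s,0)$. The origin is interior to $\mathcal X_G$, and $G(x)=ux+o(\|x\|)$. Thus $\mathcal A\supseteq\mathcal U$, and the first statement of Theorem 1 applies. ∎

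### A.3 Two lemmas on the plant (7)

Fix a policy (2) and a description. Define
$$\omega_a(t)=\max\{d_a(x,x'):\ x,x'\in\mathcal B,\ \|x-x'\|\le t\},\qquad t\ge0.$$
Each $\omega_a$ is a bounded modulus, and it is subadditive because $\mathcal B$ is convex. The number $t(j)$ is the largest $t\le2$ with $\omega(t)\le c(j)$. In particular, $t(0)\ge\delta$.

**Lemma 1 (Every pair can be sent to the worst pair).** *For all $x,x'\in\mathcal B$,*
$$\omega(r\|x-x'\|)\le\Gamma(d(x,x')). \tag{11}$$

*Proof.* Let $x\ne x'$, and let $\hat x,\hat x'\in\mathcal B$ satisfy $\|\hat x-\hat x'\|\le r\|x-x'\|$. By (4), it suffices to find $G\in\mathcal G$ with $G(x)=\hat x$ and $G(x')=\hat x'$.

Choose $k$ with $|x_k-x'_k|=\|x-x'\|$, and parameters
$$g(\vartheta)=e_k,\qquad\xi=\frac{\hat x-\hat x'}{r(x_k-x'_k)}\in\mathcal B,\qquad\zeta=\frac{\hat x-r\xi x_k}2\in\mathcal B.$$
With these parameters and $w=0$, (7) sends $x$ to $\hat x$ and $x'$ to $\hat x'$. It remains to produce them at both states with one value of $v$.

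Fix $y_s$ and put $\Delta=\kappa(y_s,x')-\kappa(y_s,x)$. For each block $l$, choose a radius in $[0.36,0.45]$ at which $\chi_0$ takes the required value. Modulo $\mathbb Z^2$, the vector $\Delta_l$ has Euclidean length at most $1/\sqrt2<0.72$. It is therefore congruent to the difference of two points on the circle of that radius about the origin. Hence there is $u_l$ for which both $\chi(u_l)$ and $\chi(u_l+\Delta_l)$ have the required value. Take $v=u-\kappa(y_s,x)$. ∎

**Lemma 2 (Any $n-1$ coordinates miss some pair).** *Let $\mu=m/(m-n+1)$. Then*
$$c(j+1)\ge\mu\,\omega(r\,t(j))\qquad\forall j\ge0. \tag{12}$$

*Proof.* We may assume $t=t(j)>0$. Fix $i$, and let $\mathcal I$ index the $n-1$ largest among the $m$ numbers $\sigma_{ia}(c_a(j))$.

By the Borsuk–Ulam theorem [18], a continuous map from the sphere $S^{n-1}$ to $\mathbb R^{n-1}$ takes equal values at some antipodal pair. Apply it to $(\varphi_a)_{a\in\mathcal I}$ on the boundary of $\frac t2\mathcal B$. We obtain $x$ with $\|x-(-x)\|=t$ and $d_a(x,-x)=0$ for $a\in\mathcal I$. Since $d(x,-x)\le c(j)$, Lemma 1 gives
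$$\omega_i(rt)\le\sum_{a\notin\mathcal I}\sigma_{ia}(c_a(j))\le\frac{m-n+1}m\,c_i(j+1).\qquad∎$$

### A.4 Proof of Theorem 2

**First statement.** Here $\mu=n$. By (12) and subadditivity, $c(j+1)\ge\omega(nr\,t(j))$. Thus $t(j+1)\ge\min\{nr\,t(j),2\}$, and the claim follows by induction.

**Second statement.** Put $b=2(r-\lambda/n)\in(0,2r)$, and define the concave majorants
$$\tilde\omega_a(s)=\inf\{p+qs:\ p,q\ge0,\ \omega_a(\tau)\le p+q\tau\ \ \forall\tau\ge0\}.$$
They are concave and nondecreasing, and $\tilde\omega\ge\omega$. The proof has four steps.

*Step 1: an average pair has small increments.* Fix $t\in(0,2)$. Choose $k$ uniformly in $\{1,\dots,n\}$, choose $x$ uniformly in $\mathcal B_k=\{x\in\mathcal B:x+te_k\in\mathcal B\}$, and put $x'=x+te_k$. We claim that
$$\mathbb E\,d_a(x,x')\le\tilde\omega_a\Big(\frac{2t}{n(2-t)}\Big). \tag{13}$$
Let $(p,q)$ be admissible in the definition of $\tilde\omega_a$, and set
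$$\psi(x)=\min_{z\in\mathcal B}\big(\varphi_a(z)+q\|x-z\|\big).$$
Then $\psi$ is $q$-Lipschitz in the maximum norm, and $0\le\varphi_a-\psi\le p$ on $\mathcal B$. Hence $d_a(x,x')\le p+|\psi(x)-\psi(x')|$.

By Rademacher's theorem, $\sum_k|\partial_k\psi|\le q$ almost everywhere. Integration along $e_k$ gives
$$\sum_k\int_{\mathcal B_k}|\psi(x+te_k)-\psi(x)|\,dx\le t\sum_k\int_{\mathcal B}|\partial_k\psi|\,dx\le2^ntq.$$
Each $\mathcal B_k$ has volume $2^{n-1}(2-t)$. Thus $\mathbb E\,d_a\le p+2tq/(n(2-t))$, and taking the infimum proves (13).

*Step 2: one step expands the majorants.* Let $0<\tau\le b$ and $t=\tau/r$. Then
$$\frac{2t}{n(2-t)}=\frac\tau{n(r-\tau/2)}\le\frac\tau\lambda.$$
Take expectations in (11), and use Jensen's inequality and (13). This gives
$$\omega_i(\tau)\le\Gamma_i(\tilde\omega(\tau/\lambda)),\qquad0\le\tau\le b.$$

Fix $s>0$. The function $\Gamma_i\circ\tilde\omega$ is concave, nondecreasing and nonnegative. It therefore lies below an affine function with coefficients $p,q\ge0$ and $p+qs=\Gamma_i(\tilde\omega(s))$. So $\omega_i(\tau)\le p+q\tau/\lambda$ on $[0,b]$.

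Split an arbitrary $\tau>0$ into $\lceil\tau/b\rceil$ equal parts. Subadditivity gives $\omega_i(\tau)\le p(1+\tau/b)+q\tau/\lambda$. Evaluating this affine majorant at $\lambda s$ yields
$$\tilde\omega(\lambda s)\le\Big(1+\frac{\lambda s}b\Big)\Gamma(\tilde\omega(s)). \tag{14}$$

*Step 3: iteration.* Fix $j\ge1$, and put
$$\delta'=\min\{\delta,\ \lambda^{1-j}b(1-1/\lambda)\},\qquad\tau_l=\lambda^l\delta'/5.$$
Subadditivity gives $\omega(\tau)\le(1+\tau/\delta')\omega(\delta')$, so $\tilde\omega(\tau_0)\le\frac65c(0)$. Concavity gives $\Gamma(\theta c)\ge\theta\Gamma(c)$ for $0\le\theta\le1$. Induction with (14) therefore shows that
$$\tilde\omega(\tau_{j-1})\le\frac65\prod_{l=1}^{j-1}\Big(1+\frac{\tau_l}b\Big)\,c(j-1).$$
By the choice of $\delta'$, we have $\sum_{l=1}^{j-1}\tau_l\le b/5$. The scalar factor is thus at most $e^{2/5}<3/2$, and
$$c(j-1)\ge\tfrac23\,\omega(\tau_{j-1}). \tag{15}$$

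*Step 4: removal of the factor $2/3$.* Let $\tau=\tau_{j-1}<1$. The points $0$, $\tau e_1$ and $\tau e_2$ lie in $\mathcal B$, at mutual distance $\tau$. The three pairwise distances of three real numbers add up to twice their range. Hence the mean of $d_a$ over the three pairs is at most $\frac23\omega_a(\tau)$, which is at most $c_a(j-1)$ by (15).

Average (11) over the three pairs and apply Jensen's inequality. We obtain $\omega(r\tau)\le\Gamma(c(j-1))=c(j)$. Thus $t(j)\ge r\tau_{j-1}$, which is the stated bound.

**Horizon.** In both cases, $t(j)\ge t_*$ for all $j\ge1+\log(1/\delta)/\log\lambda$, where $t_*>0$ depends only on $n,r,\lambda$. By (3), $\mathcal B\ominus\mathcal R(N)$ is empty once $\sum_{j<N}t(j)>1$. It suffices to take $C=2+1/t_*$. ∎

### A.5 Proof of the first statement of Theorem 3

The numbers $\ell_a=\sup_{t>0}\omega_a(t)/t$ are finite. Since $\omega_a(t)\le\lceil t/s\rceil\omega_a(s)$, we have $\omega_a(s)/s\to\ell_a$ as $s\downarrow0$.

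Fix $0<\mu'<\mu$. There is $s_0\in(0,2/\mu']$ such that
$$\mu\,\omega_a(s)\ge\mu'\ell_as\ge\omega_a(\mu's)\qquad\forall a,\ \forall s\le s_0.$$
By (12), $t(j+1)\ge\min\{\mu'r\,t(j),\ \mu's_0\}$. Hence
$$t(j)\ge\min\{1,\mu'r\}^j\,\min\{\delta,\mu's_0\}.$$

If $\mathcal F(j)\subseteq C\rho^j\mathcal B$ for all $j$, then $\mu'r\le\rho$. If the sets $\mathcal R(N)$ are uniformly bounded, then $\sum_jt(j)<\infty$ by (3), so $\mu'r<1$. Letting $\mu'\uparrow\mu=m/(m-n+1)$ and solving for $m$ gives the two bounds. ∎

### A.6 Proof of Proposition 1

For $\kappa=0$, Assumption 1 holds and $\mathcal A$ consists of the matrices in (8). They commute with rotations, so $\Phi(\mathcal D)$ is a disc. Its radius is the supremum of $\sum_lP(z_l)$ over the zonotopes contained in $\mathcal D$, where $P(z)=\max_{A\in\mathcal A}|e_1^\top Az|$.

At a unit vector with angle $\theta\in[0,\pi/2]$, the norm $P$ equals $r\cos(\max\{\theta-\alpha,0\})$. By symmetry, its mean on the unit circle is $\frac2\pi r(\alpha+\cos\alpha)$.

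**Lower bound.** The regular $2q$-gon inscribed in $\mathcal D$ is a sum of $q$ segments $[-z_l,z_l]$. The vectors $z_l$ have Euclidean length $\sin(\pi/(2q))$ and equally spaced directions modulo $\pi$. As $q\to\infty$, the sum $\sum_lP(z_l)$ tends to $r(\alpha+\cos\alpha)$.

**Upper bound.** Every norm on the plane can be written as $P(z)=\int|h^\top z|\,d\nu(h)$, with $\nu$ a positive measure on the unit circle [19]. Averaging over $z$ shows that $\nu$ has mass $r(\alpha+\cos\alpha)$. A zonotope in $\mathcal D$ satisfies $\sum_l|h^\top z_l|\le1$ for all unit $h$, so $\sum_lP(z_l)$ is at most this mass.

Thus $\Phi(\mathcal D)=r(\alpha+\cos\alpha)\mathcal D$. Since $\mathcal D\subseteq\mathcal B\subseteq\sqrt2\mathcal D$, the formula for $\lambda^*$ follows. For continuous $\kappa$, differentiation at the origin shows, as in Appendix A.2, that $\mathcal A$ still contains the matrices in (8). The first statement of Theorem 1 completes the proof. ∎

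## B Construction of a contracting component-wise tube

This appendix proves the second statement of Theorem 3. A sum of nearly flat moduli takes almost the same value whether its arguments are large or merely not very small. We therefore use staircase moduli, together with linear forms most of which are not very small on any given vector. One staircase is accurate only at widely separated scales, so several shifted copies are used in turn.

Set
$$\nu=(\rho/r)^{1/4},\quad q=\Big\lceil\frac{2n\nu}{\nu-1}\Big\rceil,\quad\eta=\frac1{25q^2},\quad\theta=\frac{r\nu^3(\nu-1)}n,\quad\beta=\frac{r\nu^2}{q-2n}.$$
Since $q-2n\ge q/\nu$, we have
$$n\theta+q\beta\le r\nu^4=\rho. \tag{16}$$
Let $M$ be the least positive integer with $\rho^{-M}\ge\nu^2n/(\eta\theta)$. Put $\Lambda=\rho^{-2M}$ and $D=n\rho^{-M}$. Then $\Lambda>\nu$ and
$$\eta\theta\Lambda\ge\nu^2D. \tag{17}$$

### B.1 Choice of the linear forms

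**Lemma 3 (Few forms are small).** *There are $h_1,\dots,h_q\in\frac1n\mathcal B$ such that, for every $z\neq0$, fewer than $2n$ of them satisfy $|h_a^\top z|<\eta\|z\|$.*

*Proof.* We use a standard net argument. Draw the $h_a$ independently and uniformly from $\frac1n\mathcal B$. If $\|z\|=1$, the density of $h_a^\top z$ is at most $n/2$, so $\Pr(|h_a^\top z|<2\eta)\le2n\eta$. The probability that this occurs for at least $2n$ indices is at most
$$\binom q{2n}(2n\eta)^{2n}\le(eq\eta)^{2n}.$$
The set $\{\|z\|=1\}$ has an $\eta$-net with at most $(3/\eta)^n$ points. The union bound over the net is $(3e^2/25)^n<1$, so some draw works at all net points. Moving from a net point to a point within distance $\eta$ changes $h_a^\top z$ by at most $\eta$. ∎

### B.2 Choice of the coordinates and the moduli

Let $\tau_l=\rho^l\delta$ for $l\in\mathbb Z$. For each residue $p$ modulo $2M$, let $S_p$ be the modulus that interpolates linearly the points $(\nu\tau_l/\Lambda,\ \tau_l/\nu)$ and $(\tau_l,\tau_l)$, for all $l\equiv p$. It is strictly increasing because $1<\nu<\Lambda$. For $l\equiv p$, it satisfies
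$$s\le\tau_l\Rightarrow S_p(s)\le\tau_l,\qquad s\ge\nu\tau_l/\Lambda\Rightarrow S_p(s)\ge\tau_l/\nu. \tag{18}$$

The coordinates are:

- a copy of $x_1,\dots,x_n$ for each residue $p$, with bounds $c_{p,k}$;
- a copy of $h_1^\top x,\dots,h_q^\top x$ for each $o\in\{0,M\}$, with bounds $c'_{o,a}$.

For each $p$, let $o(p)\in\{0,M\}$ be the residue with $p-o(p)\in\{1,\dots,M\}$ modulo $2M$. Set all entries of $c(0)$ equal to $\delta$, and define the two groups of components of $\Gamma$ by
$$\Gamma_{p+1,i}(c)=\theta\sum_{k=1}^nS_p(c_{p,k})+\beta\sum_{a=1}^qS_p\big(c'_{o(p),a}/D\big),\qquad\Gamma'_{o,a}(c)=\sum_{k=1}^nc_{o,k}. \tag{19}$$

The number of coordinates is $m=2q+2Mn$. Since $\nu-1\ge(\rho-r)/4$, $\nu<2$ and $r\ge1/2$, we have
$$q=O\Big(\frac n{\rho-r}\Big),\qquad M=O\Big(\frac1{1-\rho}\log\frac n{\rho-r}\Big),$$
with absolute constants. This is the stated bound on $m$.

### B.3 Validity and decay of the tube

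**Validity.** All coordinates are 1-Lipschitz in the maximum norm, so $c(0)$ is admissible. To prove (4), it suffices to show that every component of $\Gamma(d(x,x'))$ is at least $rt$, where $t=\|x-x'\|>0$. For $\Gamma'_{o,a}$ this is immediate.

For $\Gamma_{p+1,i}$, choose $l\equiv p$ with $\nu\tau_l/\Lambda<t\le\nu\tau_l$. By (18), the first term in (19) is at least $\theta\tau_l/\nu$. This suffices if $t\le\theta\tau_l/\nu$. Otherwise, by Lemma 3 and (17), at least $q-2n$ indices satisfy
$$\frac{|h_a^\top(x-x')|}D\ge\frac{\eta\theta\tau_l}{\nu D}\ge\frac{\nu\tau_l}\Lambda.$$
The second term in (19) is then at least $\beta(q-2n)\tau_l/\nu=r\nu\tau_l\ge rt$.

**Decay.** Let $[j]_p$ be the largest integer that is at most $j$ and congruent to $p$. We prove by induction that
$$c_{p,k}(j)\le\tau_{[j]_p},\qquad c'_{o,a}(j)\le n\,\tau_{[j-1]_o}. \tag{20}$$
Both bounds hold for $j=0$, since $\tau_l\ge\delta$ for $l\le0$. Assume that they hold at step $j$. The second bound at step $j+1$ follows directly from (19).

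For the first bound, put $l=[j]_p$. One of $l-M,\dots,l-1$ is congruent to $o(p)$, so $[j-1]_{o(p)}\ge l-M$. Hence $c'_{o(p),a}(j)\le D\tau_l$. By (16), (18) and (19),
$$c_{p+1,i}(j+1)\le(n\theta+q\beta)\tau_l\le\tau_{l+1}=\tau_{[j+1]_{p+1}}.$$
This proves (20). Taking $p\equiv j$ gives $\mathcal F(j)\subseteq\rho^j\delta\mathcal B$. ∎
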